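# A Short Proof of the Local Minimax Policy Risk for Preference Learning with Biased LLM Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model can be learned from trusted human labels together with labels from a biased large language model (LLM) judge. Du et al. (2026) proved that their design criterion for this problem is the sharp local asymptotic minimax constant for policy risk, and that a projected one-step estimator attains it. We give a simpler, self-contained proof of both assertions. For the lower bound, we shift the true parameter along the score and use the fact that the loss remains nonnegative. One integration by parts then eliminates the estimator, with no localization and no assumption of positive policy curvature. For attainment, we show that the estimator is linear in the score up to a quadratic error on every sample, and take one expectation. The argument also gives remainder rates and applies unchanged to designs made of distinct comparisons.

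## 1 Introduction

LLM judges supply preference labels cheaply, but their preferences may differ from those of the intended human population. Du et al. (2026) model the difference by a nuisance parameter. They select comparisons by minimizing a policy-weighted trace of the inverse information, a method they call Nuisance-Adjusted Optimal Design (NAOD). Their main theorem (Theorem 4.1) justifies this criterion: no estimator has smaller local minimax policy risk, and an explicit estimator attains it.

Much of their proof deals with estimates that may lie far from the truth. The policy loss is only locally quadratic, so an arbitrary estimator must be localized before a van Trees argument applies. Localization needs positive policy curvature, and the singular case takes a separate quotient construction. For attainment, errors are tracked in $L^4$ and $L^2$ through two preliminary fits, a spectral guard, a Newton step and a projection.

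Two observations shorten this work. First, as a function of the *true* parameter, the policy loss is nonnegative and its Hessian does not depend on the estimator. This is enough for the sharp lower bound. Second, the one-step estimator is bounded, so a quadratic error bound for small sample fluctuations extends automatically to all samples.

The paper makes three contributions.

- We derive the lower bound from an inequality for the policy loss itself (Lemma 4.3).
- We derive attainment, for the same estimator as Du et al., from a deterministic inequality (Lemma 4.4).
- We obtain remainder rates, singular policy curvature and distinct comparisons with no additional argument.

## 2 Related Work

**Information inequalities and local minimax bounds.** Integration by parts against a smooth prior is the method of van Trees (1968), developed for minimax bounds by Gill and Levit (1995). Gassiat and Stoltz (2024) use it for an elementary proof of the local asymptotic minimax theorem under quadratic loss. Du et al. (2026) reduce policy loss to the quadratic case by localization. Liu (2026) combines the van Trees inequality with a second-order delta method to obtain an analogous constant in KL-regularized reinforcement learning. We keep the prior and the integration by parts, but apply the latter to the gradient of the loss.

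**Convex and Bregman losses.** Kozek (1977) and Cianchi et al. (2014) use convex analysis to extend Cramér–Rao inequalities beyond squared error, and Lemma 4.3 belongs to this tradition. Dytso et al. (2020) give a Bayesian Cramér–Rao bound for Bregman loss. Their bound inverts a Hessian averaged between the parameter and its estimate, whereas ours contains neither the estimate nor an inverse Hessian. Optimality of the posterior mean under Bregman loss is treated by Banerjee et al. (2005). Yang and Yuan (2026) use the same principle to obtain sharp regret constants in linear stochastic optimization. We use it only in the supplementary Appendix C.

**One-step estimation.** One-step estimators go back to Le Cam; see van der Vaart (1998, §5.7). Expanding the moments of a bounded, locally smooth function of sample averages is also classical (Cramér, 1946, §27.7). Lemma 4.4 applies that idea to the whole guarded and projected procedure at once. We follow Appendix C.2 of Du et al. in working with the finite-sample information matrix and reading nuisance curvature from its nuisance block.

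## 3 Problem Setting

**Joint target–nuisance model.** We condition on the historical data throughout. The parameter is $\gamma=(\theta,a)\in\mathbb R^{d+r}$, and $P=[I_d\;0]$ extracts the reward parameter $\theta$. There are $n$ judge observations with nonrandom features $v_j=(X_j,W_j)$. There are also $n_c$ trusted observations with features $v_j=(X_j,0)$, which may be random with a law free of $\gamma$. The pairs $(v_j,Y_j)$ are independent, and
$$
Y_j\mid v_j\sim\mathrm{Bernoulli}\{\sigma(v_j^\top\gamma)\},\qquad \sigma(u)=(1+e^{-u})^{-1}.
$$
Let $Q_J(\theta,a)$ and $Q_c(\theta)$ be the negative log likelihoods of the two blocks, each divided by $n$. Their negative gradients in $\gamma$ are $U_J$ and $U_c$. The normalized score $U=U_J+U_c$ and information $H=-\nabla U$ are
$$
U(\gamma)=\frac1n\sum_j\{Y_j-\sigma(v_j^\top\gamma)\}v_j,\qquad
H(\gamma)=\frac1n\sum_j\sigma'(v_j^\top\gamma)v_jv_j^\top .
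$$

**Performance metric.** Each prompt $s\sim\mu_e$ has finitely many responses $y$, with features $\phi(s,y)$. For $\tau>0$, the parameter $\theta$ induces the policy $\pi_\theta(y\mid s)\propto\pi_{\rm ref}(y\mid s)e^{\phi(s,y)^\top\theta/\tau}$, whose regularized value is
$$
F(\theta)=\tau\,\mathbb E_{s\sim\mu_e}\log\sum_y\pi_{\rm ref}(y\mid s)e^{\phi(s,y)^\top\theta/\tau}.
$$
The loss of an estimate $T$ at the truth $\theta$ is the Bregman divergence
$$
D_F(\theta,T)=F(\theta)-F(T)-\nabla F(T)^\top(\theta-T).
$$
Fix a center $\gamma_0=(\theta_0,a_0)$ and put
$$
G_0=\nabla^2F(\theta_0),\qquad G_e=P^\top G_0P,\qquad M_n=\mathbb EH(\gamma_0),\qquad
\Phi_n=\tfrac12\operatorname{tr}(G_eM_n^{-1}).
$$

**Projected one-step estimator.** The following estimator is that of Du et al. Fix a compact convex set $\mathcal K=\mathcal K_\theta\times\mathcal K_a$ and a threshold $c_s>0$. Let $\widetilde\theta$ minimize $Q_c$ on $\mathcal K_\theta$, and let $\widetilde a$ minimize $Q_J(\widetilde\theta,\cdot)$ on $\mathcal K_a$. With $\widetilde\gamma=(\widetilde\theta,\widetilde a)$, set
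$$
\gamma^\circ=\begin{cases}\widetilde\gamma+H(\widetilde\gamma)^{-1}U(\widetilde\gamma),&H(\widetilde\gamma)\succeq c_sI,\\ \widetilde\gamma,&\text{otherwise},\end{cases}
\qquad \widehat\gamma=\operatorname{Proj}_{\mathcal K}(\gamma^\circ),\qquad \widehat\theta=P\widehat\gamma .
$$

**Regularity.** The lower bound uses (R), and attainment also uses (E). Both are required only for large $n$, with fixed constants $\mu,\mu_c>0$.

- **(R)** The features $\phi$ and $v_j$ and the ratio $n_c/n$ are uniformly bounded, and $M_n\succeq\mu I$.
- **(E)** The center $\gamma_0$ is interior to $\mathcal K$, $c_s<\mu$, and $\mathbb E\nabla^2Q_c(\theta_0)\succeq\mu_cI$.

For a fixed radius $R>0$, let $\mathcal B_n=\{\gamma:\|\gamma-\gamma_0\|\le R/\sqrt n\}$. Constants in $O(\cdot)$ may depend on $R$ and on the fixed quantities above. They never depend on $n$, on $\gamma\in\mathcal B_n$, on the sample, or on $T$.

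## 4 Local Minimax Policy Risk

### 4.1 Lower Bound and Attainment

**Theorem 4.1 (Local policy risk with rates).** *Assume (R). There is a constant $c_0$, independent of $R$ and $n$, such that for every $R>0$,*
$$
\inf_T\sup_{\gamma\in\mathcal B_n}n\,\mathbb E_\gamma D_F(\theta,T)\ \ge\ \Phi_n-\frac{c_0}{R^2}-O(n^{-1/2}),\tag{1}
$$
*where $T$ ranges over all estimators. If (E) also holds, then*
$$
\sup_{\gamma\in\mathcal B_n}\bigl|\,n\,\mathbb E_\gamma D_F(\theta,\widehat\theta)-\Phi_n\bigr|=O(n^{-1/2}).\tag{2}
$$

In Du et al., the judge allocation converges to $\xi$, the ratio $n_c/n$ converges to $\kappa<\infty$, and $M_n$ converges to a matrix $M_\kappa(\xi)\succ0$. The NAOD criterion is $\Phi_\kappa(\xi)=\frac12\operatorname{tr}\{G_eM_\kappa(\xi)^{-1}\}$.

**Corollary 4.2 (Theorem 4.1 of Du et al.).** *Under their regularity conditions,*
$$
\lim_{R\to\infty}\liminf_{n\to\infty}\inf_T\sup_{\gamma\in\mathcal B_n}n\,\mathbb E_\gamma D_F(\theta,T)\ge\Phi_\kappa(\xi).
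$$
*Under their additional conditions for attainment, $n\,\mathbb E_\gamma D_F(\theta,\widehat\theta)\to\Phi_\kappa(\xi)$ uniformly on $\mathcal B_n$ for each fixed $R$. Neither assertion requires $G_0\succ0$.*

*Proof.* Their conditions give (R) for any positive $\mu<\lambda_{\min}\{M_\kappa(\xi)\}$. Their threshold $c_s$ lies below this eigenvalue, so we may take $\mu>c_s$. Interiority, $\kappa>0$ and their lower bound on trusted curvature give the rest of (E), whether that bound refers to realized or expected curvature. Their optional fallback for a failed nuisance-curvature check is never invoked, because the nuisance Gram matrix is nonrandom and is assumed to satisfy its lower bound. Since $\Phi_n\to\Phi_\kappa(\xi)$, the claims follow from (1) and (2). ∎

Theorem 4.1 does not assume finitely many comparison types. It therefore also gives their Theorem 4.2 on distinct comparisons. Its proof rests on the next two lemmas and is given in full in Appendices A and B.

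### 4.2 Shifting the Parameter Along the Score

**Lemma 4.3 (Shifted-loss inequality).** *Assume (R). Draw $\gamma$ from a compactly supported $C^1$ density $w$, draw the data given $\gamma$, and let $S=nU(\gamma)+\nabla\log w(\gamma)$. For every estimator $T$ and every fixed $d\times(d+r)$ matrix $A$,*
$$
\mathbb ED_F(\theta,T)\ \ge\ \mathbb E\operatorname{tr}\{A^\top\nabla^2F(\theta)P\}-\mathbb ED_F(\theta+AS,\theta).\tag{3}
$$

This is the statement $\mathbb ED_F(\theta+AS,T)\ge0$ after an integration by parts. For quadratic $F$, optimizing over $A$ recovers the weighted van Trees bound. In general the right side does not contain $T$, so it does not matter how far $T$ lies from the truth. With $A=PM_n^{-1}/n$, its two terms are approximately $2\Phi_n/n$ and $\Phi_n/n$, which gives (1).

### 4.3 Linearizing the Estimator on Every Sample

For $\gamma\in\mathcal B_n$, measure the sample fluctuation by
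$$
Z=n^{-1/2}+\|U_c(\gamma)\|+\|U_J(\gamma)\|+\|H(\gamma_0)-M_n\|_{\rm op}.
$$

**Lemma 4.4 (Pathwise linearization).** *Assume (R) and (E). For all large $n$, every $\gamma\in\mathcal B_n$ and every sample,*
$$
\widehat\gamma-\gamma=M_n^{-1}U(\gamma)+O(Z^2).\tag{4}
$$

The bound includes samples on which the guard fails or the projection is active. It makes the loss a quadratic form in the score plus $O(Z^3)$, and taking expectations gives (2).

### 4.4 Comparison with the Original Proof

Both proofs use a smooth prior, an integration by parts, strong convexity of the preliminary fits and Taylor expansion. Table 1 lists the steps that are no longer needed.

**Table 1.** Steps in the proof of Du et al. (their Appendices A.3 and B.2) and their replacements.

| Original step | Replacement |
|---|---|
| Projection of an arbitrary estimator in the $G_0$ metric, a loss floor for distant decisions, and a $(1-\varepsilon)$ quadratic comparison | Not needed |
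| Matrix covariance inequality for the localized estimator | $D_F\ge0$ |
| Quotient by policy-null directions when $G_0$ is singular | Not needed |
| $L^4$ rates for both preliminary fits, an $L^2$ Newton remainder, mean-square control of the guard and the projection, and uniform integrability | The deterministic bound (4) and one moment of $Z$ |

## 5 Conclusion

The sharp lower bound for policy risk holds because the loss is nonnegative and its curvature in the true parameter is the same for every decision. Attainment holds because the one-step estimator is bounded and linear in the score up to second order. After these two observations, both halves of the theorem reduce to the same computation with the score covariance.

**AI use statement.** This paper was written by an AI model. The proofs have not been formally machine-checked.

## References

- A. Banerjee, X. Guo and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51, 2005.
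- A. Cianchi, E. Lutwak, D. Yang and G. Zhang. A unified approach to Cramér–Rao inequalities. *IEEE Transactions on Information Theory*, 60, 2014.
- H. Cramér. *Mathematical Methods of Statistics*. Princeton University Press, 1946.
- Z. Du, H. Zhang, H. Zhu and B. Zhang. Optimal design for active preference learning with biased LLM judges. arXiv:2609.38860, 2026.
- A. Dytso, M. Fauß and H. V. Poor. A Cramér–Rao type bound for Bayesian risk with Bregman loss. arXiv:2001.10982, 2020.
- E. Gassiat and G. Stoltz. The van Trees inequality in the spirit of Hájek and Le Cam. arXiv:2402.06431, 2024.
- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.
- A. Kozek. Efficiency and Cramér–Rao type inequalities for convex loss functions. *Journal of Multivariate Analysis*, 7:89–106, 1977.
- A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.
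- A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- H. L. van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.
- H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

# Appendix

## A Technical Foundations

Assume (R), let $\gamma\in\mathcal B_n$, and write $U=U(\gamma)$.

**Policy loss.** For $m=1,2,3$, the $m$th derivative of $F$ is $\tau^{1-m}$ times the prompt average of the $m$th cumulant of $\phi$ under the induced policy. Hence $F$ is convex, $D_F\ge0$, $\nabla F$ is bounded, and $\nabla^2F$ is Lipschitz on $\mathbb R^d$.

For any $\Delta\in\mathbb R^d$, the Hessian on the segment $[\theta,\theta+\Delta]$ is therefore $G_0+O(\|\Delta\|+n^{-1/2})$. By Taylor's formula, both $D_F(\theta,\theta+\Delta)$ and $D_F(\theta+\Delta,\theta)$ are of the form
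$$
\tfrac12\Delta^\top G_0\Delta+O(\|\Delta\|^3+n^{-3/2}).\tag{5}
$$

**Score covariance.** Bounded features make $H$ bounded and Lipschitz, uniformly over samples. The summands of $U$ are independent and centered, so
$$
\mathbb E_\gamma U=0,\qquad n\,\mathbb E_\gamma UU^\top=\mathbb EH(\gamma)=M_n+O(n^{-1/2}).
$$
Put $L=PM_n^{-1}$ and $\ell(x)=\frac12(Lx)^\top G_0(Lx)$. Then
$$
n\,\mathbb E_\gamma\ell(U)=\tfrac12\operatorname{tr}\{M_n^{-1}G_eM_n^{-1}\,\mathbb EH(\gamma)\}=\Phi_n+O(n^{-1/2}).\tag{6}
$$

**Fluctuation moments.** Each entry of $U_c(\gamma)$, $U_J(\gamma)$ and $H(\gamma_0)-M_n$ is $n^{-1}$ times a sum of $O(n)$ independent, centered, bounded variables. Expanding the fourth power shows that such a sum has fourth moment $O(n^2)$. Thus
$$
Z=O(1),\qquad \mathbb E_\gamma Z^3\le(\mathbb E_\gamma Z^4)^{3/4}=O(n^{-3/2}).\tag{7}
$$

## B Proofs for the Local Minimax Policy Risk

### B.1 Lower Bound

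**Proof of Lemma 4.3.** Let $g=\nabla F(\theta)-\nabla F(T)$. The definition of $D_F$ gives the three-point identity
$$
0\le D_F(\theta+AS,T)=D_F(\theta,T)+g^\top AS+D_F(\theta+AS,\theta).\tag{8}
$$
The last two terms are integrable, because $\nabla F$ is bounded and $\mathbb E\|S\|<\infty$.

The joint density of $\gamma$ and the data is $p=w\,e^{-n(Q_J+Q_c)}$. The reference measure is the product of Lebesgue measure, the law of the features, and counting measure on the labels. With the data fixed, $T$ is constant, and $p$ is a compactly supported $C^1$ function of $\gamma$ with $\nabla_\gamma p=pS$. Integration by parts gives
$$
\int g^\top AS\;p\,d\gamma=-\int\operatorname{div}_\gamma(A^\top g)\,p\,d\gamma=-\int\operatorname{tr}\{A^\top\nabla^2F(\theta)P\}\,p\,d\gamma .
$$
Integrating over the data and taking expectations in (8) proves (3). For a randomized estimator, include its random seed in the data. ∎

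**Proof of (1).** Let $\zeta\in\mathbb R^{d+r}$ have density proportional to $(1-\|\zeta\|^2)_+^3$. This density is $C^1$, and its score $\psi=-6\zeta/(1-\|\zeta\|^2)$ satisfies $\mathbb E\|\psi\|^3<\infty$. Apply Lemma 4.3 with $\gamma=\gamma_0+R\zeta/\sqrt n$ and $A=L/n$, so that
$$
AS=L\Bigl(U+\frac{\psi}{R\sqrt n}\Bigr).
$$
Since $\nabla^2F(\theta)=G_0+O(n^{-1/2})$, the first term of (3) satisfies
$$
n\,\mathbb E\operatorname{tr}\{A^\top\nabla^2F(\theta)P\}=2\Phi_n+O(n^{-1/2}).
$$
By (7), $\mathbb E\|AS\|^3=O(n^{-3/2})$. Hence (5) and (6) give
$$
\begin{aligned}
n\,\mathbb ED_F(\theta+AS,\theta)&=n\,\mathbb E\,\ell\Bigl(U+\frac{\psi}{R\sqrt n}\Bigr)+O(n^{-1/2})\\
&=\Phi_n+\frac{\mathbb E\ell(\psi)}{R^2}+O(n^{-1/2}).
\end{aligned}
$$
The cross term vanishes because $\psi$ is a function of $\gamma$ and $\mathbb E[U\mid\gamma]=0$. Moreover,
$$
\mathbb E\ell(\psi)\le c_0:=\frac{\|G_0\|_{\rm op}\,\mathbb E\|\psi\|^2}{2\mu^2}.
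$$
The prior is supported on $\mathcal B_n$, so the maximum risk there is at least $\mathbb ED_F(\theta,T)$. Subtracting the second term from the first proves (1). ∎

### B.2 Attainment

**Proof of Lemma 4.4.** Take $n$ large enough that $\mathcal B_n\subset\mathcal K$. Since $\widehat\gamma\in\mathcal K$, the vector $\widehat\gamma-\gamma-M_n^{-1}U$ is bounded. Thus (4) is automatic when $Z>\delta$, for any fixed $\delta>0$. We may therefore assume $Z\le\delta$, where $\delta\le\mu_c/2$ is a sufficiently small constant. The constants below do not depend on $\delta$.

*Preliminary fits.* Only the judge rows involve $a$, so $\nabla_a^2Q_J(\gamma_0)$ is the nuisance block of $M_n$ and is at least $\mu I$. Only the trusted features are random, so $\nabla^2Q_c(\theta_0)$ is within $Z$ of its mean and is at least $(\mu_c/2)I$. On $\mathcal K$, all weights $\sigma'$ lie in a fixed interval $[t,1/4]$ with $t>0$. Each of these two Hessians is thus at least $4t$ times its value at the center, and both preliminary objectives are $c$-strongly convex for a fixed $c>0$.

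If $\widetilde x$ minimizes a $c$-strongly convex function $f$ over a convex set containing $x$, then
$$
0\ge f(\widetilde x)-f(x)\ge-\|\nabla f(x)\|\,\|\widetilde x-x\|+\tfrac c2\|\widetilde x-x\|^2 ,
$$
so $\|\widetilde x-x\|\le2\|\nabla f(x)\|/c$. Applying this at $x=\theta$ and then at $x=a$ gives
$$
\widetilde\theta-\theta=O(\|U_c(\gamma)\|),\qquad \widetilde a-a=O(\|U_J(\gamma)\|+\|\widetilde\theta-\theta\|).
$$
Hence $e:=\widetilde\gamma-\gamma=O(Z)$.

*Newton step.* Since $H$ is Lipschitz, $H=M_n+O(Z)$ on the segment $[\gamma,\widetilde\gamma]$. Because $c_s<\mu$, the guard passes when $\delta$ is small, and
$$
\gamma^\circ-\gamma=e+\{M_n^{-1}+O(Z)\}\{U-M_ne+O(Z^2)\}=M_n^{-1}U+O(Z^2).
$$
In particular, $\gamma^\circ-\gamma_0=O(Z)$. For small $\delta$ this places $\gamma^\circ$ in $\mathcal K$, so $\widehat\gamma=\gamma^\circ$. ∎

**Proof of (2).** By Lemma 4.4 and the boundedness of $Z$, we have $\widehat\theta-\theta=LU+O(Z^2)=O(Z)$. Substitution into (5) gives, on every sample,
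$$
D_F(\theta,\widehat\theta)=\ell(U)+O(Z^3).
$$
Taking expectations and using (6) and (7) proves (2). ∎

## C Locally Smooth Value Functions

The proof for bounded policy features is now complete. Du et al. also phrase their smoothness condition directly in terms of $F$. For completeness, we show that Corollary 4.2 holds for any differentiable convex $F$ that is $C^2$ on a neighborhood of $\mathcal K_\theta$, with $\theta_0$ interior to $\mathcal K_\theta$.

**Lower bound.** Under the prior of Appendix B.1, let $\bar\theta$ be the posterior mean of $\theta$. The difference $D_F(\theta,T)-D_F(\theta,\bar\theta)$ is affine in $\theta$, so its posterior mean is $D_F(\bar\theta,T)\ge0$. It therefore suffices to treat $T=\bar\theta$.

Both $\theta$ and $\bar\theta$ lie within $R/\sqrt n$ of $\theta_0$. Hence $nD_F(\theta,\bar\theta)=nD_{F_0}(\theta,\bar\theta)+o(1)$ uniformly, where $F_0(x)=\frac12x^\top G_0x$. Appendix B.1 applies to $F_0$ and $\bar\theta$, because $g=G_0(\theta-\bar\theta)$ is bounded, $\mathbb E\|S\|^2<\infty$, and (5) holds with no remainder.

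**Attainment.** Lemma 4.4 does not involve $F$. For each $\varepsilon>0$, continuity and compactness give a constant $C_\varepsilon$ with
$$
\|\nabla^2F(x)-G_0\|_{\rm op}\le\varepsilon+C_\varepsilon\|x-\theta_0\|\qquad(x\in\mathcal K_\theta).
$$
Thus (5) holds at $\Delta=\widehat\theta-\theta$ with an $\varepsilon$-dependent constant and an additional error of at most $\varepsilon\|\Delta\|^2$. Since $n\,\mathbb E_\gamma\|\Delta\|^2=O(1)$, this error contributes $O(\varepsilon)$ to the scaled risk, uniformly on $\mathcal B_n$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ completes the proof. ∎
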